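# Rearranging Dense Teams of Identical Vehicles in Distance-Plus-Logarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the time needed to rearrange a team of identical nonlinear vehicles whose spacing may be far smaller than the room one vehicle needs to maneuver. The dynamics are smooth, controllable, and invariant under translations of $\mathbb R^p$, $p\ge2$. We also require that two vehicles can change their relative position arbitrarily, which is clearly necessary. The vehicles share a clock, and they start and end in a common internal state.

Suppose that the start and goal formations have spacing at least $s$, that each goal is within distance $D$ of its start, and that there are no obstacles. We prove that the task can be completed in time $O(D+\log(2+D/s))$ at spacing $(1-\eta)s$, for any fixed $\eta\in(0,1)$. The constant depends on the vehicle and on $\eta$, but not on $s$, $D$, or the number of vehicles. The solution uses one parametrized motion primitive and a high-level plan that is independent of the dynamics. An explicit vehicle shows that the bound cannot be improved in general. Among obstacles, any solution for point robots that leaves room for the primitive can be followed at a logarithmic slowdown.

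## I. Introduction

This paper studies what vehicle dynamics cost in multi-robot motion planning. Well-separated robots that can stop and turn instantly can be rearranged in time proportional to the longest individual displacement, regardless of their number [2]. Real vehicles are underactuated, and many cannot stop. A team of aircraft whose spacing is a small fraction of their turning radius seems to have no room to exchange places.

Vukosavljev, Kroeze, Schoellig, and Broucke [1] proposed a modular approach to such problems. They use the translational symmetry of a general nonlinear system to reuse motion primitives on a grid, compose the primitives of several vehicles in parallel, and plan on the resulting graph. They solve the 8-puzzle with quadrocopters in this way.

Three difficulties remain in their approach. Primitives must be designed for each new vehicle class. Each vehicle needs a private box in which it can remain forever, which for an aircraft is as large as its turning radius. Finally, the complete planners of [1] take time exponential in the number of vehicles.

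We show that, for identical vehicles with a common clock, the same symmetry overcomes all three. Vehicles that start in the same internal state and apply the same input move as a rigid formation. The whole team can therefore repeat a large closed maneuver, which we call a *lap*, at any spacing. Each vehicle may alter its lap slightly to gain a net displacement, provided nearby vehicles make nearly the same alteration.

Moving the vehicles by one spacing $s$ per lap would take on the order of $D/s$ laps to cover a distance $D$. Our main task is to replace $D/s$ by $D+\log(2+D/s)$. We do this by stretching and folding the entire formation so that it acts as a permutation network.

We contribute three results.

1. A suitable lap exists for every smooth, controllable, translationally invariant vehicle for which the problem is solvable with two vehicles.
2. In open space, any number of such vehicles can be rearranged in time $O(D+\log(2+D/s))$, losing only an arbitrarily small fixed fraction of their spacing.
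3. This order is optimal for the class. If $D\ge s$ and a time-headway rule is imposed, it is optimal for each vehicle in the class whose velocity is a bounded function of its state.

Section II reviews earlier work and Section III states the problem. Section IV introduces the two levels of the design, and Section V gives the main results. The high-level plan is constructed in Section VI. Section VII treats fixed-wing aircraft and obstacles, and Section VIII concludes.

***Notation.*** We write $e_1,\dots,e_p$ for the standard basis of $\mathbb R^p$ and $|\cdot|$ for the maximum norm. Spacing is measured in a fixed norm $\|\cdot\|$ that satisfies $\|e_\alpha\|=1$ and is nondecreasing in the absolute value of each coordinate. Thus $|v|\le\|v\|\le p|v|$. After scaling the axes, this covers box-shaped and ellipsoidal safety zones. Cubes are axis-parallel.

## II. Related Literature

### A. Graph Search and Trajectory Planning

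The closest result is that of Demaine, Fekete, Keldenich, Meijer, and Scheffer [2]. They obtain makespan $O(D)$ for grid robots and for sufficiently separated discs subject only to a speed limit. They also show that no such bound holds for tightly packed discs, so some loss of spacing must be allowed. We follow them in working on tiles of side comparable to $D$.

Discrete plans have been converted into trajectories for quadrotors [3] and, with clearance guarantees, for double integrators [4]. Synchronized paths for fleets of Dubins aircraft are computed in [5]. The policy of [6] is provably safe for such aircraft, but it reserves for each one a disc larger than its turning circle. We know of no earlier makespan bound for general nonlinear vehicles that is independent of the team size and holds at arbitrarily small spacing.

### B. Motion Primitives

Primitives for systems with symmetries, including steering by adjusting the durations of segments, are developed in [7] and placed on a grid in [1]. Steering the centers of synchronized circular orbits is a familiar idea in collective motion [8]. Our use of Sard's theorem to obtain a regular closed trajectory follows Sussmann [9].

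### C. Permutation Networks and Mixing

We route through the network of Beneš [10], and we bring address bits to a fixed exchange position by shifting them, as in [11]. The geometry of the shift is modeled on Bowen's horseshoe of positive measure [12].

Logarithmic rearrangement costs also arise in fluid mixing [13]. Under a Lipschitz bound on an incompressible flow, Yao and Zlatoš [14] approximately unmix a set from scale $\varepsilon$ in time $O(\log^2(1/\varepsilon))$. Our constraint is separation rather than incompressibility, and we realize every permutation exactly with a single logarithm.

## III. Problem Statement

Each vehicle obeys

$$\dot y=f_1(z,u),\qquad \dot z=f_2(z,u). \tag{1}$$

Here $y\in\mathbb R^p$, $p\ge2$, is the position, $z$ is an internal state in a smooth manifold $Z$, and $u$ lies in an open set $U\subset\mathbb R^\mu$. The maps $f_1,f_2$ are smooth and inputs are piecewise constant. Input bounds and flight envelopes are expressed through $U$ and $Z$. The absence of $y$ from the right side is the symmetry assumed in [1].

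Fix $z_0\in Z$. A *lap* with *displacement* $a$ is an input of positive duration that steers $(0,z_0)$ to $(a,z_0)$. A *formation* is a tuple $c=(c_1,\dots,c_N)$ of distinct points of $\mathbb R^p$. It is *$s$-separated* if $\|c_i-c_{i'}\|\ge s$ for all $i\ne i'$.

**Problem III.1 (Rearrangement).** Fix $\eta\in(0,1)$. Let $c,c'$ be $s$-separated formations with $\|c_i-c_i'\|\le D$ for all $i$, and let vehicle $i$ start at $(c_i,z_0)$. Find inputs and a *makespan* $T$ such that

- (i) **Avoid:** the positions are $(1-\eta)s$-separated throughout $[0,T]$;
- (ii) **Reach:** vehicle $i$ is at $(c_i',z_0)$ at time $T$.

After time $T$ the team can keep its formation by repeating a lap with zero displacement.

**Assumption III.1.**

- (i) Every state of (1) can be steered to every other state.
- (ii) For every $a\in\mathbb R^p$, there are two laps of equal duration whose displacements differ by $a$. ◁

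Condition (ii) is necessary for Problem III.1 to be solvable in all instances with $N=2$. It follows from (i) if the vehicle can rest at some state, since a lap can then pass through that state and wait. Neither condition requires local controllability or the ability to stop.

## IV. Modular Framework

The design has three modules.

- The *lap primitive* depends only on the vehicle.
- The *high-level plan* depends only on the task.
- *Parallel composition* executes any plan with any lap primitive.

### A. Lap Primitive

The low level is a family of laps of one common duration. The appendix proves that it exists.

**Lemma IV.1.** *Under Assumption III.1, there are $T_0,\rho,L>0$ and, for each $|a|\le\rho$, a lap of duration $T_0$ and displacement $a$, whose position trajectories $\Gamma(\cdot,a)$ satisfy*

$$\|\Gamma(t,a)-\Gamma(t,a')\|\le L|a-a'|,\qquad t\in[0,T_0]. \tag{2}$$

*If $f_1$ does not depend on $u$, then the velocities $\partial_t\Gamma$ satisfy the same bound.*

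Let $\Lambda=\{\Gamma(t,0)\mid t\in[0,T_0]\}$ be the path of the lap with zero displacement.

**Example IV.1.** The Dubins vehicle is $\dot y=(\cos z,\sin z)$, $\dot z=u$, with $z\in\mathbb R/2\pi\mathbb Z$, $|u|<1$, and $z_0=0$. Fly four straight legs of lengths
$$1+a_1/2,\quad 1+a_2/2,\quad 1-a_1/2,\quad 1-a_2/2,$$
each followed by a left quarter turn of radius 2. For $|a|\le1$ this is a lap of duration $4+4\pi$ and displacement $a$. ◁

### B. High-Level Plan

**Definition IV.1.** A *stage* is a motion of formations of the form $c_i(t)=c_i+tv_i$, $t\in[0,1]$. Its *speed* and its *strain* at time $t$ are
$$\max_i|v_i|\qquad\text{and}\qquad\max_{i\ne i'}\frac{|v_i-v_{i'}|}{|c_i(t)-c_{i'}(t)|}.$$
Let $r(t)$ be the larger of the two. The *cost* of the stage is $1+\int_0^1r(t)\,dt$. A *plan* is a finite concatenation of stages, and its cost is the sum of their costs. A plan is *$s$-separated* if all its formations are. ◁

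Reversing a plan preserves its cost, and deleting points does not increase it. The following geometric theorem is proved in Section VI.

**Theorem IV.1.** *Let $0<\eta\le1/4$. Any two $s$-separated formations with $\|c_i-c_i'\|\le D$ for all $i$ are joined by a $(1-3\eta)s$-separated plan of cost $O(D+\log(2+D/s))$. Each point stays within $O(D)$ of its start. The plan has $O(\log(2+D/s))$ stages, and it can be computed with a number of arithmetic operations polynomial in $N$ and the number of stages. The constants depend only on $p$ and $\eta$.*

### C. Parallel Composition

**Lemma IV.2.** *Let $0<\varepsilon\le\min\{1,\rho,1/(2L)\}$, and consider an $s$-separated plan of cost $J$ from $c$ to $c'$. The vehicles can move from the states $(c_i,z_0)$ to the states $(c_i',z_0)$ in at most $2J/\varepsilon$ simultaneous laps while remaining $(1-L\varepsilon)s$-separated. If $f_1$ does not depend on $u$, they also obey the headway rule*

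$$\|\dot y_i-\dot y_{i'}\|\le\|y_i-y_{i'}\|\qquad\text{for all } i,i'. \tag{3}$$

*Proof.* Divide each stage into steps, where a step beginning at $t$ ends at $t'=\min\{1,t+\varepsilon/r(t)\}$. The displacements $a_i=(t'-t)v_i$ satisfy
$$|a_i|\le\varepsilon,\qquad |a_i-a_{i'}|\le\varepsilon|c_i(t)-c_{i'}(t)|.$$
Distances at most double during the step, so $r\ge r(t)/2$ on $[t,t']$. Every step except the last of its stage thus contributes at least $\varepsilon/2$ to $\int r$. Hence there are at most $2J/\varepsilon$ steps.

For each step, let vehicle $i$ fly the lap with displacement $a_i$. By symmetry its position is $y_i=c_i(t)+\Gamma(\cdot,a_i)$, and it ends at $(c_i(t'),z_0)$. By (2), throughout the lap,
$$\|y_i-y_{i'}\|\ge(1-L\varepsilon)\|c_i(t)-c_{i'}(t)\|.$$
If $f_1$ does not depend on $u$, then also $\|\dot y_i-\dot y_{i'}\|\le L\varepsilon\|c_i(t)-c_{i'}(t)\|$. This gives (3) because $L\varepsilon\le1/2$. ∎

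Under rule (3), no two vehicles could meet in less than one time unit if their velocities were frozen.

## V. Main Results

We first state the upper bound and then show that its order cannot be improved.

**Theorem V.1.** *Let (1) satisfy Assumption III.1, and fix $\eta\in(0,1)$. There is a constant $C$, independent of $N$, $s$, and $D$, such that every instance of Problem III.1 has a solution with the following properties.*

- *(i) The makespan satisfies $T\le C\,(D+\log(2+D/s))$.*
- *(ii) Vehicle $i$ stays within distance $CD$ of $c_i+\Lambda$.*
- *(iii) If $f_1$ does not depend on $u$, then the headway rule (3) holds.*

*Given the lap primitive, the displacements of all laps can be computed with a number of arithmetic operations polynomial in $N$ and the bound in (i).*

*Proof.* Apply Theorem IV.1 with $\eta/4$ in place of $\eta$. Execute the plan by Lemma IV.2 with $\varepsilon=\min\{1,\rho,\eta/(4L)\}$. The spacing is at least $(1-\eta/4)(1-3\eta/4)s\ge(1-\eta)s$. Each lap takes time $T_0$, so (i) and (iii) follow.

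Every lap of vehicle $i$ starts and ends within $O(D)$ of $c_i$. Its displacement $a$ is therefore $O(D)$, and (2) gives $\|\Gamma(t,a)-\Gamma(t,0)\|=O(D)$. This proves (ii). Finally, each step in Lemma IV.2 is computed in $O(N^2)$ operations. ∎

**Remark V.1.** For a controllable vehicle, solvability of all instances with two vehicles implies Assumption III.1(ii). It therefore implies the bound (i) for every $N$. ◁

Let $T^*(D,s)$ be the supremum of the optimal makespan over all $N$ and all instances with parameters $D$ and $s$.

**Theorem V.2.** *Fix $\eta\in(0,1)$. We have $T^*(D,s)=\Theta(D+\log(2+D/s))$ in each of the following settings.*

- *(i) The vehicle satisfies Assumption III.1, $f_1$ is bounded and does not depend on $u$, solutions are required to obey (3), and $D\ge s$.*
- *(ii) The vehicle is (6) in the appendix, which satisfies Assumption III.1. No headway rule is imposed, and $p\ge2$ and $D,s>0$ are arbitrary.*

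The lower bounds apply to all solutions, whether or not they are built from laps. They are proved in the appendix.

## VI. Construction of the High-Level Plan

We prove Theorem IV.1 in three steps. We first permute a sparse lattice inside a cube. We then magnify cubes so that this applies at any density. Finally, we transport points between cubes. Constants in this section depend only on $p$ and $\eta$.

### A. Permutations in a Cube

At bounded strain, cutting a lattice in two and pulling the halves apart takes logarithmic time. A permutation network needs logarithmically many rounds of such cuts. To avoid paying for each round separately, we open all future cuts gradually and at the same time.

**Lemma VI.1.** *Let $Q$ be a cube of side $24\sigma2^k$, $k\ge1$, divided into cells of side $24\sigma$. Every permutation of the cell centers is realized by a plan with the following properties.*

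- *(i) Each stage has a level $j\in\{1,\dots,k\}$. The sequence of levels is independent of the permutation, and each level occurs $O(1)$ times.*
- *(ii) A stage of level $j$ has speed at most $20\sigma2^j$ and strain at most 12.*
- *(iii) During a stage of level $j$, the points are at least $\sigma$ from one another and at least $2\sigma2^j$ from the complement of $Q$, in the maximum norm.*

*Proof.* By scaling, take $\sigma=1$ and center $Q$ at the origin. All distances in this proof are in the maximum norm.

*Step 1: Weights and gaps.* The *gaps* of a sequence of weights $w_1,\dots,w_n$ are $g_h=w_h-\sum_{l<h}w_l$. Suppose they are positive. Then the sums $\sum_hb_hw_h$, $b\in\{-1,1\}^n$, are ordered lexicographically, with $b_n$ most significant. Consecutive sums differ by $2g_h$, where $h$ is the highest index at which their signs differ. Hence the distance between any two sums has the form

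$$2\sum_h n_hg_h, \tag{4}$$

where the integers $n_h\ge0$ depend only on the two sign vectors. Moreover, $n_h\ge1$ at the highest index where these differ.

*Step 2: Layouts.* An *address* is a vector of $pk$ bits with values $\pm1$. At the start the bits are assigned bijectively to *places* $(\alpha,h)$, where $1\le\alpha\le p$ and $1\le h\le k$. The *site* of an address is the sum of its bits, each multiplied by a vector. In a layout, the vector of the bit in place $(\alpha,h)$ is $e_\alpha$ times the weight of that place.

For $0\le j\le k$, let $w_1,\dots,w_{j+1}$ be the weights with gaps

$$g_h=1+4^h/2^j,\qquad 1\le h\le j+1. \tag{5}$$

We suppress their dependence on $j$. Since $\sum_{h\le n}w_h=\sum_{h\le n}2^{n-h}g_h$, we have
$$\sum_{h\le j}w_h=3(2^j-1),\qquad w_{j+1}=7\cdot2^j-2,\qquad\sum_{h\le j+1}w_h<10\cdot2^j.$$
In *layout $j$*, place $(\alpha,h)$ has weight $w_h$ if $h\le j$ and weight $6\cdot2^h$ if $h>j$. The sites of layout 0 are the cell centers.

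The bits in places with $h>j$ select one of the subcubes of side $24\cdot2^j$ that tile $Q$. We call these *blocks*. Every stage of level $j$ below leaves the vectors of those bits unchanged and keeps each point within $10\cdot2^j$ of its block center. This gives the claimed speed and distance to the complement of $Q$.

Points in different blocks are then at least $4\cdot2^j$ apart and have relative speed at most $40\cdot2^j$. So we need only check pairs in one block, for which only places with $h\le j$ matter.

*Step 3: Rescaling.* Suppose the weights on one or more axes are interpolated linearly between two sequences whose gaps are at least 1 and agree within a factor of 5. The gaps are then also interpolated linearly. By (4), distances stay at least 2 and the strain is at most 4. We call such a stage a *rescaling*.

The passage between layouts $j-1$ and $j$ is a rescaling of level $j$. Indeed, gaps with $h<j$ change by a factor of at most 2, and gap $j$ changes from $4.5\cdot2^j+3$ to $2^j+1$. Points stay within $7.5\cdot2^j$ of their block centers.

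*Step 4: Shifting.* In layout $j\ge1$ and for $\alpha\ge2$, the *shift* $S(j,\alpha)$ moves the bits one step along the cycle of places
$$(1,1)\to\cdots\to(1,j)\to(\alpha,j)\to\cdots\to(\alpha,1)\to(1,1).$$
We realize it by the following stages of level $j$.

- (a) On axis 1, change the weights $(w_1,\dots,w_j)$ to $(w_2,\dots,w_{j+1})$.
- (b) Change the vector of the bit from place $(\alpha,1)$ in two stages: $w_1e_\alpha\to w_1e_\alpha+w_1e_1\to w_1e_1$.
- (c) On axis $\alpha$, change the remaining weights $(w_2,\dots,w_j)$ to $(w_1,\dots,w_{j-1})$.
- (d) Change the vector of the bit from place $(1,j)$ in two stages: $w_{j+1}e_1\to w_{j+1}e_1+w_je_\alpha\to w_je_\alpha$.

The sequence $(w_2,w_3,\dots)$ has gaps $g_{h+1}+g_1\in[g_h,5g_h]$. Thus (a) and (c) are rescalings.

In (b) and (d), two sites that agree in the moving bit have zero relative velocity. If they differ in it, their distance along the old axis is constant in the first stage, and their distance along the new axis is constant in the second.

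In (b) these distances are at least 2 by (4), and the relative speed is $2w_1\le6$. In (d) the moving bit is the most significant one within the block on each of the two axes. The distances are therefore at least $2g_j\ge2\cdot2^j$, and the relative speed is at most $2w_{j+1}\le14\cdot2^j$.

*Step 5: Exchanging.* In layout $j\ge1$, the sites form pairs $m\pm w_1e_1$ that differ only in the bit in place $(1,1)$. We can swap the occupants of any chosen set of these pairs in three stages of level $j$. Move them as $m\pm v$, where $v$ follows
$$w_1e_1\to w_1e_1+\tfrac12e_2\to-w_1e_1+\tfrac12e_2\to-w_1e_1.$$
The two occupants of a pair stay at least 1 apart. Different pairs either occupy intervals on axis 1 that are at least 2 apart, or remain at least $2-1$ apart along another axis. Speeds are at most 6, so the strain is at most 12.

*Step 6: A schedule that visits every bit.* Call a bit *visited* once it has occupied place $(1,1)$ in a layout $j\ge1$. Pass from layout 0 to layout 1 and perform
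$$S(2,2),\ S(3,2),\ \dots,\ S(k,2).$$
Then, for each $\alpha=2,\dots,p$ in turn, perform
$$S(k,\alpha),\ S(k-1,\alpha),\ \dots,\ S(1,\alpha).$$
Before each shift, reach the required layout one level at a time. Every level is used $O(p)$ times.

By induction, after $S(j,2)$ in the first list, places $(1,1),\dots,(1,j)$ hold visited bits. So all of axis 1 holds visited bits after the first list, and later shifts preserve this. In the second list, $S(j,\alpha)$ puts a visited bit in place $(\alpha,j)$, and no later shift touches that place. Hence every bit is visited. Let $\beta_1,\dots,\beta_{pk}$ list the bits in order of first visit.

*Step 7: Routing.* A *$\beta$-exchange* swaps some pairs of addresses that differ only in bit $\beta$. By Beneš's theorem [10], every permutation of the addresses is a succession of exchanges in the bits
$$\beta_1,\dots,\beta_{pk},\beta_{pk},\dots,\beta_1.$$
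We recall the proof. Join two points if their initial addresses differ only in $\beta_1$, and also if their final addresses do. This graph is a union of two matchings, so it has a proper coloring by $\pm1$. The first exchange sets bit $\beta_1$ of each point to its color, and the last sets it to its final value. In between, the two color classes are routed recursively.

Now run the schedule of Step 6, inserting the first $\beta$-exchange at the first visit of each bit $\beta$. Then run the schedule backward, inserting the second $\beta$-exchange at the corresponding moment. Every site returns to its cell center, and the occupants undergo the desired permutation. ∎

**Remark VI.1.** The routing in Step 7 also works when only $N$ cells are occupied, and it never needs to list the empty ones. It takes a number of operations polynomial in $N$ and $k$. ◁

### B. Magnification

**Lemma VI.2.** *Let $\Phi(y)=(\varphi_1(y_1),\dots,\varphi_p(y_p))$, where each $\varphi_\alpha$, possibly discontinuous, satisfies*
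$$|\varphi_\alpha(x)-x|\le H,\qquad\varphi_\alpha(x)-\varphi_\alpha(x')\ge\lambda(x-x')\quad\text{for }x>x',$$
*with $1/2\le\lambda\le1$. If $c$ is $s$-separated, then the stage from $c$ to $\Phi(c)$ is $\lambda s$-separated and has cost $O(H+\log(2+H/s))$.*

*Proof.* Let $\Delta$ and $\Delta'$ be the initial and final differences of two points, and let $\Delta(t)=(1-t)\Delta+t\Delta'$. Corresponding coordinates of $\Delta$ and $\Delta'$ have the same sign, so
$$|\Delta_\alpha(t)|\ge\max\{\lambda|\Delta_\alpha|,\ t|\Delta'_\alpha|\}.$$
Monotonicity of the norm gives $\|\Delta(t)\|\ge\lambda s$. We also obtain $|\Delta'-\Delta|\le\max\{|\Delta|,|\Delta'|\}\le(2/t)|\Delta(t)|$.

On the other hand, $|\Delta'-\Delta|\le2H$ and $|\Delta(t)|\ge s/(2p)$. The strain is thus at most $\min\{2/t,\,4pH/s\}$, and the speed is at most $H$. Integration gives the cost. ∎

**Lemma VI.3.** *Let $0<\eta\le1/4$, and tile $\mathbb R^p$ by a grid of cubes of side $\ell\ge\sigma$. Let $c,c'$ be $\sigma$-separated. Suppose that for each $i$ the points $c_i,c_i'$ lie in the same cube, at least $\sigma/2$ from its boundary in the maximum norm. Then $c$ and $c'$ are joined by a $(1-\eta)\sigma$-separated plan with $O(\log(2\ell/\sigma))$ stages and cost $O(\ell+\log(2\ell/\sigma))$. Each point stays within $O(\ell)$ of its start.*

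*Proof.* Choose $M\in[48p,96p)$ such that $M\ell=24\sigma2^k$ for an integer $k$. Then $1\le k=O(\log(2\ell/\sigma))$. Let $K=\lceil96p/\eta\rceil$.

Sort the cubes into $K^p$ classes by their indices modulo $K$. We replace $c$ by $c'$ in one class at a time. Each intermediate formation is $\sigma$-separated, because points in different cubes are at least $\sigma$ apart.

After a translation, the current class is $[0,\ell]^p+K\ell\,\mathbb Z^p$. Let $\varphi$ be the continuous function with $\varphi(0)=0$ and $\varphi(x+K\ell)=\varphi(x)+K\ell$ that has slope $M$ on $[0,\ell]$ and slope $(K-M)/(K-1)\ge1-\eta$ on $[\ell,K\ell]$. Apply Lemma VI.2 with $\varphi$ in every coordinate, $\lambda=1-\eta$, and $H=M\ell$.

The cubes of the class become disjoint cubes of side $24\sigma2^k$. In the maximum norm, their points are at least $M\sigma/p\ge48\sigma$ apart and at least $12\sigma$ from the boundary. Move each such point to the center of a cell containing it. This stage has speed at most $12\sigma$. It keeps the moving points $24\sigma$ apart and $12\sigma$ from all other points, so its strain is $O(1)$.

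The same two stages can be applied to the target formation for this class. The two results agree outside the magnified cubes. Inside each magnified cube they differ by an injection between sets of cell centers, which extends to a permutation.

Apply Lemma VI.1 in all these cubes simultaneously. During a stage of level $j$, a point in a magnified cube is at least $2\sigma2^j$ from every point outside that cube, and their relative speed is at most $40\sigma2^j$. The strain of the whole formation is therefore $O(1)$, and the cost is
$$\sum_{j=1}^kO(1+\sigma2^j)=O(k+\ell).$$
Finish the class by reversing the two stages for its target formation. ∎

### C. Transport Between Cubes

*Proof of Theorem IV.1.* If $D\le\eta s/2$, the single stage from $c$ to $c'$ is $(1-\eta)s$-separated and has cost $O(1+D)$. Otherwise, set
$$B=\lceil1/\eta\rceil,\qquad\ell=\max\{D,Bs/\eta\}=O(D),\qquad\sigma=(1-2\eta)s,$$
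and tile $\mathbb R^p$ by the translates of $[0,\ell)^p$ under $\ell\,\mathbb Z^p$.

*Making room.* Cut each cube into $B$ equal half-open *slabs* perpendicular to $e_1$, numbered $1,\dots,B$. Cut it also into $B+1$ equal layers in the same direction, numbered $0,\dots,B$. Remove a margin of $s/2$ from every face of each layer, and call what remains a *shelf*.

Let $\Phi$ map slab $n$ of each cube onto shelf $n$ of that cube, up to boundaries, by a map that is affine and increasing in each coordinate. Its slopes are
$$\frac B{B+1}-\frac{sB}\ell\ge1-2\eta\qquad\text{and}\qquad1-\frac s\ell\ge1-\eta,$$
and all its jumps are upward. Lemma VI.2 applies with $\lambda=1-2\eta$ and $H=\ell$. It remains to join the $\sigma$-separated formations $\Phi(c)$ and $\Phi(c')$.

*Slots.* Let $m$ be the largest number of points that either formation has on a single shelf. Copy one such $m$-point set to every shelf by translation, and call the resulting points *slots*. Distinct shelves are at least $s$ apart. Hence the slots are $\sigma$-separated, and they lie at least $\sigma/2$ from the cube boundaries.

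*Batches.* Each cube contains at most $Bm$ starts, which we split into $m$ groups of size at most $B$. We split its goals in the same way. Regard each index $i$ as an edge from its start group to its goal group.

By König's theorem [15], the edges of a bipartite multigraph of maximum degree at most $B$ can be partitioned into $B$ matchings. This gives batches $1,\dots,B$, each with at most $m$ starts and at most $m$ goals in any cube.

*Transport.* Use Lemma VI.3 once to place every point of batch $n$, for all $n$, on a slot of shelf $n$ in its start cube. Then, for $n=1,\dots,B$, move the points of batch $n$ to distinct slots of shelf $n-1$ in their goal cubes. At that moment shelf $n-1$ is empty in every cube.

To carry out this move, consider the $2^p$ grids of side $2\ell$ with vertices $\ell(\nu+2\mathbb Z^p)$, $\nu\in\{0,1\}^p$. Since $D\le\ell$, the start and goal cubes of any point lie in a common cube of one of these grids. Assign each point of the batch to such a grid, and apply Lemma VI.3 once per grid. All formations between these applications consist of slots, so the hypotheses hold.

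Every point is now in its goal cube, and one more application of Lemma VI.3 gives $\Phi(c')$. We have used that lemma $2+B2^p$ times and Lemma VI.2 twice. The plan is $(1-\eta)\sigma$-separated, and $(1-\eta)\sigma\ge(1-3\eta)s$. The bounds on cost, stages, and distance from the start follow from $\ell=O(D)$.

Only occupied cubes and sites need to be stored, and the batches are found by bipartite matching. Together with Remark VI.1, this gives the operation count. ∎

## VII. Applications

### A. Fixed-Wing Aircraft

The Dubins vehicle is controllable, and repeating the laps of Example IV.1 verifies Assumption III.1(ii). Rescaling space and time in Theorem V.1 gives the following, for Euclidean spacing.

**Corollary VII.1.** *For planar Dubins vehicles with speed $V$, turning radius $R$, and a common initial and final heading, Problem III.1 has a solution with*
$$T\le\frac{C_\eta}V\Bigl(D+R\log\bigl(2+\tfrac Ds\bigr)\Bigr),$$
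*where $C_\eta$ depends only on $\eta$.*

For example, $N$ aircraft filling a square lattice of side $R$ can be permuted arbitrarily in $O(\log N)$ laps, although their spacing is only about $R/\sqrt N$. By Theorem V.2(i), the bound of the corollary has the optimal order under a fixed headway rule when $D\ge s$.

### B. Cluttered Environments

Let $\mathcal P\subset\mathbb R^p$ be the set of positions allowed to a single vehicle. The next result transfers solutions from planners that ignore dynamics.

**Corollary VII.2.** *Let Assumption III.1 hold, and fix $\eta\in(0,1)$ and $\kappa>0$. Suppose that paths $b_i:[0,T_1]\to\mathbb R^p$ of speed at most 1 join $c$ to $c'$ and are $s$-separated at all times. Suppose also that the closed $\kappa$-neighborhood of $b_i(t)+\Lambda$ lies in $\mathcal P$ for all $i$ and $t$. Then Problem III.1 has a solution that stays in $\mathcal P$, with*
$$T=O\bigl((1+T_1)\log(2+1/s)\bigr).$$
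*The constant is independent of $N$, $s$, $T_1$, and $\mathcal P$.*

*Proof.* Sample the paths at intervals of length $\min\{1,\kappa/C\}$ and at time $T_1$, where $C$ is the constant of Theorem V.1. Apply that theorem between consecutive samples. There are $O(1+T_1)$ pieces, each of duration $O(\log(2+1/s))$. Property (ii) keeps the vehicles in $\mathcal P$. ∎

### C. Discussion

Unlike the untimed policies of [1], our solution relies on a common clock, identical models, and a common internal state. The theorems concern the nominal model. At spacing $s$, an implementation must keep relative tracking errors to a fraction of $s$. The constants in the construction are large, and we have not optimized them.

The logarithm is not needed for every vehicle. For well-separated single integrators without a headway rule, [2] achieves $O(D)$. We have not determined whether it is needed for Dubins vehicles when (3) is not imposed.

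## VIII. Conclusion

Consider identical controllable vehicles with translational symmetry, a common clock, and a common initial and final internal state. If two of them can always be rearranged in open space, then any number can be rearranged in time $O(D+\log(2+D/s))$ at nearly their original spacing. The room a vehicle needs to maneuver thus places no limit on the density of the team, and crowding adds only a logarithmic term. That term is unavoidable in general. Natural next questions are to identify the vehicles for which it can be removed and to treat heterogeneous teams.

## Appendix

*Proof of Lemma IV.1.* An input with $n$ constant pieces is a point of $(U\times(0,\infty))^n$. Let $\mathcal W$ be the disjoint union, over $n\ge1$, of the open sets of such inputs for which the solution from $(0,z_0)$ exists. The endpoint map $E:\mathcal W\to\mathbb R^p\times Z$ and the duration $\tau:\mathcal W\to\mathbb R$ are smooth.

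Call an input *regular* if $E$ is a submersion there. By Assumption III.1(i), $E$ is onto, so Sard's theorem gives a regular input. Appending a fixed input composes $E$ with a local diffeomorphism, and prepending a fixed lap composes it with a translation. Both operations preserve regularity.

By Assumption III.1(i) again, regular laps therefore exist. They form a manifold $\mathcal L$ with countably many components, and the displacement $\delta:\mathcal L\to\mathbb R^p$ is a submersion.

We claim that $\delta$ has a smooth local right inverse along which $\tau$ is constant. This is immediate if $(\delta,\tau)$ is a submersion at some point of $\mathcal L$.

Otherwise, at each $\omega\in\mathcal L$ we have $d\tau=\xi(\omega)\cdot d\delta$ for a unique $\xi(\omega)\in\mathbb R^p$. Concatenation is a smooth map $\mathcal L\times\mathcal L\to\mathcal L$ under which $\delta$ and $\tau$ add. Varying each factor separately gives
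$$\xi(\omega)=\xi(\omega\omega')=\xi(\omega').$$
Thus $\xi$ is constant, and $\tau-\xi\cdot\delta$ takes only countably many values on $\mathcal L$. The same holds on the set of all laps, since any lap followed by a fixed regular lap is regular.

By Assumption III.1(ii), every number $\xi\cdot a$, $a\in\mathbb R^p$, is a difference of two of these values. This forces $\xi=0$. Hence $\tau$ is locally constant, which proves the claim.

Suppose the right inverse is defined near $a_0$, and append a fixed lap with displacement $-a_0$. For some $\rho>0$, we obtain laps of a common duration $T_0$ and of every displacement $|a|\le\rho$. Their input values and switching times are smooth in $a$.

The trajectories lie in a compact set, and the inputs for $a$ and $a'$ differ by $O(|a-a'|)$ in $L^1$. By Gronwall's inequality, the states differ by $O(|a-a'|)$ uniformly in time. This gives (2). If $\dot y$ is a function of $z$ alone, it also gives the bound on velocities. ∎

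*Proof of Theorem V.2.* Both upper bounds follow from Theorem V.1.

(i) Take two vehicles with starts $0,\ se_1$ and goals $0,\ (s+D)e_1$. The speed bound gives $T=\Omega(D)$. By (3), their distance grows by a factor of at most $e^T$, so $T\ge\log(1+D/s)$. For $D\ge s$, these two bounds give the claim.

(ii) Let $\chi:\mathbb R/p\mathbb Z\to[0,1]$ be smooth, positive on $(0,1)$, and zero elsewhere. Consider

$$\dot y_\alpha=\chi(z-\alpha+1)\,u\quad(1\le\alpha\le p),\qquad\dot z=1, \tag{6}$$

with $Z=\mathbb R/p\mathbb Z$, $U=(-1,1)$, and $z_0=0$. This vehicle can move in either direction along each axis in turn, and it keeps its position under $u=0$. It therefore satisfies Assumption III.1(i). Lap durations are multiples of $p$ and can be equalized with zero input, so (ii) holds as well.

Write $T^*=T^*(D,s)$, which is finite by Theorem V.1. The speed is at most 1, so $T^*\ge D$. No motion along $e_2$ is possible before time 1, so $T^*\ge1$. It remains to prove a logarithmic bound when $q=\lfloor D/(ps)\rfloor$ is large. We use a counting argument of the kind standard for permutation networks.

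Place $N=(nq)^p$ vehicles on $s\{0,\dots,nq-1\}^p$, and divide them into $n^p$ cubic groups of $q^p$ vehicles. Each group has diameter at most $D$. The permutations that preserve the groups give
$$\bigl((q^p)!\bigr)^{n^p}\ge(q^p/e)^N$$
instances. After padding with zero input, each has a solution of duration $T=\lfloor T^*\rfloor+1$.

Divide space into half-open cubic cells of side $(1-\eta)s/p$. A cell never contains two vehicles. All vehicles stay in a fixed cube of side $nqs+2T$. For large $n$, this cube meets at most $AN$ cells, where $A=(2p/(1-\eta))^p$.

Between consecutive integer times, all vehicles move parallel to the same axis. Each stays in its line of cells, and two vehicles in the same line cannot pass without coming closer than $(1-\eta)s$. The cell of each vehicle at the end of the interval is thus determined by the cells of all vehicles at its beginning and the unlabeled set of cells occupied at its end.

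At most $2^{ANT}$ final assignments of vehicles to cells are therefore possible. Distinct instances need distinct assignments, so
$$T\ge\frac{p\log q-1}{A\log2}.$$
Since $T\le2T^*$, this completes the proof. ∎
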